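# The Price of Accuracy-Dependent Privacy

Claude

*Autonomous unpublished manuscript*

### Tight Error Bounds for Between Thresholds Algorithms with Margin Proofs

## Abstract

A coupling proof of differential privacy has two main uses for the failure probability $\delta$. It can exclude a rare event, usually that some Laplace noise is large, or it can invoke advanced composition. Barthe et al. (CCS 2016) added both principles to the logic apRHL and combined them on the Between Thresholds task: among $N$ queries of sensitivity one, accept up to $M$ whose values lie in a given interval. We ask how accurate any algorithm for this task can be if its privacy proof uses only the first principle.

We define *margin proofs*, a class of proofs that includes shift couplings up to Laplace tail events. On databases with $n$ rows, the optimal error of an algorithm with a margin proof of $(\epsilon,\delta)$-privacy is
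$$\Theta\left(\frac{\ln N}{\epsilon}\,\min\left\{M,\ \sqrt{\frac{M\ln(1/\delta)\ln n}{\epsilon}}\right\}\right).$$
This holds for $\epsilon\le1$, $\delta\le(\epsilon/8)^2$, $N\ge CM^2$, $n\ge(M\ln N/\epsilon)^C$ and a sufficiently large set of possible rows, where $C$ is an absolute constant. Margin proofs can therefore reach the $\sqrt M$ rate, but they lose a factor $\sqrt{(\ln n)/\epsilon}$ against advanced composition. The lower bound needs only non-adaptive queries. The matching algorithm handles adaptive queries, but it is not efficient.

## 1. Introduction

Program logics can now verify many differentially private algorithms [9]. Several of them view a privacy proof as an *approximate coupling* between two runs of a program [2, 3, 4]. The proof pairs up the random samples of the two runs, pays for each sample that it moves, and adds up the payments.

Barthe, Fong, Gaboardi, Grégoire, Hsu and Strub [1] extended this method with two ways to use the parameter $\delta$. In *accuracy-dependent privacy*, the coupling may fail on a bad event whose probability is bounded by reasoning about one run. In *advanced composition* [11], the cost of $M$ steps grows like $\sqrt M$. Their main example, a Sparse Vector algorithm for Between Thresholds, uses both.

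The first principle is much simpler, since it needs only pure couplings and a tail bound. It is natural to ask whether a better algorithm could do without the second. Analyzing one program cannot settle this, because a program that is hard to verify may have an equally accurate replacement that is easy to verify. We need a lower bound for all algorithms that admit a given kind of proof.

We prove such a bound and match it. The starting point is that a shift coupling moves each noise sample only a little. If the first run is far from the bad event, then so is the second, and the coupling can be applied again. We call proofs with this property *margin proofs*. Our contributions are as follows, all in the parameter range stated in the abstract.

- We determine the optimal error of Between Thresholds algorithms with margin proofs, up to constants (§2, §8). For large $M$ it scales as $\epsilon^{-3/2}$ and grows with the number of rows. If $\epsilon\le\ln(1/\delta)\ln n/M$, or if the error bound must be independent of $n$, margin proofs do no better than pure privacy.
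- We show that a margin proof provides one bad event that serves for all databases within distance $r\approx\ln(1/\delta)/\epsilon$. We determine the optimal error under this guarantee for every $r$, for a range of failure probabilities (§4). The case $r=1$ covers pure couplings up to an arbitrary bad event of one run.
- We prove the lower bound with a coupling of random databases (§5) and an encoding that stores $n^{\Omega(r)}$ virtual rows in $n$ real ones (§6).
- We give matching algorithms (§7, §8). When the queries are fixed in advance, the bad event can be the tail of a single Laplace sample.

Earlier lower bounds for this task under approximate privacy [12, 23] apply to all private algorithms, so they cannot exceed the rate given by advanced composition. Ours exceeds it by a polynomial factor for suitable parameters. We discuss earlier work in §9 and the limits of our results in §10.

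## 2. Motivating example

A database is an element of $X^n$, where $X$ is a finite set of rows. We write $\operatorname{dist}$ for Hamming distance and call two databases *adjacent* if they are at distance one. A query $q:X^n\to\mathbb Z$ is *$1$-sensitive* if its values on adjacent databases differ by at most one. A *counting query* is a constant plus the number of rows that satisfy a predicate.

Fix integers $a\le b$. In the Between Thresholds task, an adversary submits $N$ $1$-sensitive queries one at a time, and the algorithm accepts or rejects each. The transcript is *$\alpha$-correct* for a database $d$ if

- at most $M$ queries are accepted;
- every accepted query has $q(d)\in[a-\alpha,b+\alpha]$; and
- every query with $q(d)\in[a,b]$ is accepted, unless $M$ earlier queries were.

An algorithm has *error* $\alpha$ if, for every database and adversary, its transcript is $\alpha$-correct with probability at least $2/3$.

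Let $\mathcal L_\epsilon(v)$ be the distribution on $\mathbb Z$ with weights proportional to $e^{-\epsilon|x-v|}$. The algorithm of [1], which builds on Bun, Steinke and Ullman [6], is as follows.

$$
\begin{array}{l}
u\leftarrow\mathcal L_{\epsilon/2}(0);\\
\textsf{for each query } q, \textsf{ until } M \textsf{ have been accepted:}\\
\qquad S\leftarrow\mathcal L_{\epsilon'/3}(q(d));\\
\qquad \textsf{accept } q \textsf{ if } a-u\le S\le b+u
\end{array}
$$

Its proof assumes that $b-a$ is large and shifts $u$ by one between the two runs. Unless $|u|$ is large, each accepted query then has a pure coupling of cost $\epsilon'$. Adding these costs would force $\epsilon'$ to be of order $\epsilon/M$. To permit $\epsilon'$ of order $\epsilon/\sqrt{M\ln(1/\delta)}$, the proof applies advanced composition.

The next definition describes the argument without that last step. Write $P_d(\tau)$ for the probability that the algorithm, on database $d$, gives the answers in the transcript $\tau$ when asked the queries in $\tau$.

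**Definition 1 (Margin proof).** A *margin proof* of $(\epsilon,\delta)$-privacy is a real random variable $\rho$, computed from the database, the transcript and the coins of one run (possibly with extra coins), such that the following hold for all $x\ge0$.

- **(A)** For every database and adversary, $\Pr[\rho<x]\le\delta e^{x}$.
- **(B)** For all adjacent $d,d'$ and every transcript $\tau$,
$$P_d(\tau,\ \rho\ge x)\ \le\ e^\epsilon\,P_{d'}(\tau,\ \rho\ge x-\epsilon).$$

The bad event is $\rho<0$, and $\rho$ measures how far the run is from it. The case $x=0$ already gives $(\epsilon,\delta)$-differential privacy. The other cases say that the coupling uses up at most $\epsilon$ of the margin. In §4 we check that shift couplings with Laplace tail bounds have this form.

Throughout, $C$ is a sufficiently large absolute constant. We have not tried to optimize constants. Our results assume
$$0<\epsilon\le1,\qquad N\ge CM^2,\qquad n\ge\Big(\frac{M\ln N}{\epsilon}\Big)^{C},\qquad \log_2|X|\ge Nn^M. \tag{$*$}$$

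**Theorem 2.** *Assume $(*)$ and $0<\delta\le(\epsilon/8)^2$, and let*
$$\alpha^*=\frac{\ln N}{\epsilon}\,\min\left\{M,\ \sqrt{\frac{M\ln(1/\delta)\ln n}{\epsilon}}\right\}.$$

1. *Every algorithm with a margin proof of $(\epsilon,\delta)$-privacy has error $\Omega(\alpha^*)$. This holds even on one fixed list of queries, known in advance.*
2. *Some algorithm with such a proof has error $O(\alpha^*)$ against adaptive adversaries.*
3. *For any list of queries known in advance, error $O(\alpha^*)$ is attained with the margin $\rho=\ln(2/\delta)-\epsilon|u|/2$, where $u\leftarrow\mathcal L_{\epsilon/2}(0)$ is drawn once at the start.*

For example, take $\epsilon=1/M$, let $N$ and $n$ be large polynomials in $M$, and set $\delta=n^{-2}$. Advanced composition gives error $O(M^{3/2}\ln^{3/2}M)$. Every algorithm with a margin proof has error $\Omega(M^2\ln M)$.

## 3. Background

### 3.1 Interactive algorithms

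We consider interactions with a fixed number of rounds, countably many possible queries and finitely many possible answers. It is enough to consider deterministic adversaries. Let $T_{\mathcal A}$ be the set of transcripts consistent with the adversary $\mathcal A$. For a function $f\ge0$ on transcripts, define
$$\|f\|=\sup_{\mathcal A}\sum_{\tau\in T_{\mathcal A}}f(\tau).$$
This quantity is monotone and subadditive in $f$. Each $P_d$ sums to one on every $T_{\mathcal A}$. Inequalities, maxima and minima of functions are taken pointwise.

### 3.2 Differential privacy

In this notation, an algorithm is $(\epsilon,\delta)$-differentially private exactly when $\|(P_d-e^\epsilon P_{d'})_+\|\le\delta$ for all adjacent $d,d'$. We use the following standard algorithms.

**Proposition 3 (Sparse Vector [10, §3.6]).** *Let $0<\epsilon\le1$, $0<\delta<1/2$ and $N\ge2$. There is an $(\epsilon,0)$-private algorithm that is $O(M\ln N/\epsilon)$-correct with probability $9/10$. There is also an $(\epsilon,\delta)$-private algorithm that is $O(\sqrt{M\ln(1/\delta)}\,\ln N/\epsilon)$-correct with probability $9/10$.*

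To obtain these, run the algorithm Sparse of [10] with threshold $-\alpha/2$ on the negated distance from $q(d)$ to $[a,b]$. It draws at most $2N+1$ Laplace noises, of scale $O(M/\epsilon)$ or $O(\sqrt{M\ln(1/\delta)}/\epsilon)$ respectively. It is $\alpha$-correct when all of them have magnitude below $\alpha/4$.

### 3.3 Approximate liftings

We need two facts about apRHL, and only to explain the scope of Definition 1.

The first is the fundamental lemma of approximate liftings [4]. If $\mu_1$ and $\mu_2$ are related by an $(\epsilon,0)$-lifting of a relation under which $x_1\in E_1$ implies $x_2\in E_2$, then $\mu_1(E_1)\le e^\epsilon\mu_2(E_2)$.

The second concerns the sampling rules [LapNull] and [LapGen] of [1, 2]. The former leaves the noise in a sample from $\mathcal L_{\epsilon_i}$ unchanged. The latter charges at least $\epsilon_i|s|$ to move it by $s$.

As usual, $\langle1\rangle$ and $\langle2\rangle$ tag the variables of the two runs.

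## 4. Accuracy-dependent privacy

### 4.1 Tail bounds give margins

**Proposition 4.** *Suppose that an algorithm draws noises $u_i\leftarrow\mathcal L_{\epsilon_i}(0)$ for $i=1,\dots,k$, along with any other randomness. Let $\delta_i>0$ with $\sum_i\delta_i\le\delta$, and let $\Theta$ assert that $\epsilon_i|u_i|\le\ln(2/\delta_i)$ for all $i$. Suppose that, for every adversary, adjacent pair and transcript $\tau$, the two runs are related by an $(\epsilon,0)$-lifting of*
$$\Theta\langle1\rangle\wedge \mathit{out}\langle1\rangle=\tau\ \longrightarrow\ \mathit{out}\langle2\rangle=\tau\ \wedge\ \forall i.\ \epsilon_i\,\big|u_i\langle1\rangle-u_i\langle2\rangle\big|\le\epsilon ,$$
*where $\mathit{out}$ is the transcript of the run. Then the algorithm has a margin proof of $(\epsilon,\delta)$-privacy.*

*Proof.* Take $\rho=\min_i\big(\ln(2/\delta_i)-\epsilon_i|u_i|\big)$. We have $\Pr[|u_i|>y]\le2e^{-\epsilon_iy}$ for all real $y$, so a union bound gives (A). For $x\ge0$, the condition $\rho\langle1\rangle\ge x$ implies $\Theta\langle1\rangle$. If also $\mathit{out}\langle1\rangle=\tau$, the relation gives $\mathit{out}\langle2\rangle=\tau$ and $\rho\langle2\rangle\ge x-\epsilon$. The fundamental lemma gives (B). ∎

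Without its last conjunct, the relation is the pointwise form of the premise of the up-to-bad rule [UtB-L] of [1]. The last conjunct comes for free when the $u_i$ are coupled by [LapNull] or [LapGen], since no single shift can cost more than the whole proof. Samples that $\Theta$ does not mention may be coupled in any way, including by the optimal subset coupling of [1].

Both examples in [1] have this shape. The proof for Propose-Test-Release [8] moves one noise by at most one and excludes its tail. The proof in §2 does the same with $u$, once sequential composition replaces advanced composition.

### 4.2 From margins to groups

The lower bound uses only the following consequence of a margin proof.

**Definition 5.** Let $r\ge1$ be an integer. An algorithm is *$(\epsilon,\beta)$-private at radius $r$* if for every $d$ there is a function $0\le G_d\le P_d$ with $\|P_d-G_d\|\le\beta$ and
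$$G_d\le e^{\epsilon\operatorname{dist}(d,d')}P_{d'}\qquad\text{whenever }\operatorname{dist}(d,d')\le r .$$

Here $G_d$ is the part of the run outside the bad event. The point is that it does not depend on $d'$, whereas ordinary group privacy allows a different bad event for each $d'$. Any use of [UtB-L] with a pure premise gives privacy at radius one, provided that the bad event is a property of the first run alone.

**Lemma 6.** *An algorithm with a margin proof of $(\epsilon,\delta)$-privacy is $(\epsilon,\delta e^{\epsilon(r-1)})$-private at radius $r$, for every $r\ge1$.*

*Proof.* Let $G_d(\tau)=P_d(\tau,\ \rho\ge\epsilon(r-1))$. Condition (A) bounds $\|P_d-G_d\|$. If $\operatorname{dist}(d,d')=k\le r$, apply (B) along a shortest path from $d$ to $d'$, with $x=\epsilon(r-1),\dots,\epsilon(r-k)$. These values are nonnegative, so $G_d\le e^{\epsilon k}P_{d'}$. ∎

We determine the optimal error at each radius.

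**Theorem 7.** *Assume $(*)$, let $r\ge1$ and $\beta\le\epsilon/8$, and put*
$$\alpha_r=\frac{\ln(N/M)}{1000\,\epsilon}\,\min\big\{M,\ \sqrt{Mr\ln n}\big\}.$$

1. *There is a list of $N$ $1$-sensitive queries on which no algorithm is both $(\epsilon,\beta)$-private at radius $r$ and, on every database, $\alpha_r$-correct with probability at least $3/5$. If $r=1$ and $b-a\ge\alpha_1$, counting queries on $N$-bit rows suffice.*
2. *If $\beta\ge n^{-r}$, some algorithm that is $(\epsilon,\beta)$-private at radius $r$ has error $O(\alpha_r)$ against adaptive adversaries.*

We prove the first part in §5 and §6, and the second in §7.

## 5. A lower bound by coupling databases

We begin with radius one and a selection problem. The database is a binary matrix $z$ with $D$ rows and $N$ columns, where $D$ is even. The *height* $h_j(z)$ of column $j$ is its number of ones minus $D/2$.

**Proposition 8.** *There is an absolute constant $D_0$ with the following property. Let $K,M\ge1$ be integers, $N\ge2^{12}M$ and $D\ge\max\{D_0,(KM\ln N)^6\}$. Consider an algorithm that outputs a set of columns and is $(\bar\epsilon,\beta)$-private at radius one, where $\bar\epsilon\ge0$ and $\beta\le1/8$. Suppose that whenever at least $M$ columns have heights in $[2K,3K)$, with probability at least $3/5$ it outputs exactly $M$ columns, all of height at least $K$. Then*
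$$K(\bar\epsilon+4\beta)\ \ge\ \frac{\sqrt{Mm}}{12}\,\ln\frac NM-2,\qquad\text{where } m=\min\Big\{M,\Big\lfloor\frac{\ln D}{12}\Big\rfloor\Big\}.$$

The idea is to draw $z$ from a prior that penalizes height. After seeing the output, we find a row with unusually many ones in the selected columns and flip those entries. The new database is more likely under the prior, and by privacy it produces the same output almost as often. Repeating this step would create more than unit probability. We may choose the row after seeing the output because one bad event serves for all adjacent databases.

Set
$$\lambda=\frac{\ln(N/M)}{4K},\qquad t=\sqrt{Mm/8},\qquad \eta=\frac1{8K}.$$
Let $\pi$ be the distribution on matrices with no negative height, with weights
$$\pi(z)\ \propto\ \exp\Big(-\lambda\sum_jh_j(z)\Big).$$
The columns are independent under $\pi$.

For a set $J$ of $M$ columns and a row $x$, put $\sigma_J(x)=\sum_{j\in J}(2x_j-1)$. Call the row *$J$-high* if $\sigma_J(x)\ge t$ and *$J$-low* if $\sigma_J(x)\le-t$. A uniform row has each property with the same probability $p$, which does not depend on $J$. Call $z$ *balanced* if, for every $J$ of size $M$, its numbers of $J$-high rows and of $J$-low rows both lie in $[(1-\eta)pD,(1+\eta)pD]$.

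We need three routine estimates, which are proved in the appendix.

**Lemma 9.** *Under the assumptions of Proposition 8, let $z$ be drawn from $\pi$.*

1. *With probability at least $5/6$, at least $M$ columns have heights in $[2K,3K)$.*
2. *We have $p\ge D^{-1/4}$ and $\eta pD\ge1$.*
3. *With probability at least $1-\eta$, the matrix $z$ is balanced.*

*Proof of Proposition 8.* For $0\le h\le K$, let $E_h$ be the set of pairs $(z,J)$ such that $\pi(z)>0$, $|J|=M$, and all columns in $J$ have height at least $h$. Put
$$\mu_h=\sum_{(z,J)\in E_h}\pi(z)P_z(J).$$
Then $\mu_0\le1$, and $\mu_K\ge\frac56\cdot\frac35=\frac12$ by Lemma 9.

Fix $h\ge1$. We build a bipartite graph from $E_h$ to $E_{h-1}$. Take $(z,J)\in E_h$ with $z$ balanced, and take a $J$-high row $x$ of $z$. Flip the entries of this row in the columns $J$ to obtain $z'$, and draw an edge from $(z,J)$ to $(z',J)$.

Each height in $J$ falls by at most one and the others do not change, so $(z',J)\in E_{h-1}$. The sum of the heights falls by $\sigma_J(x)\ge t$, so $\pi(z)\le e^{-\lambda t}\pi(z')$. Since $z$ and $z'$ are adjacent, every edge satisfies
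$$\pi(z)\,G_z(J)\ \le\ e^{\bar\epsilon-\lambda t}\,\pi(z')\,P_{z'}(J). \tag{1}$$

Next we count degrees. A left vertex with balanced $z$ has degree at least $(1-\eta)pD$. An edge into $(z',J)$ is determined by the position of the flipped row, which is $J$-low in $z'$. If there is such an edge, then $z'$ differs from a balanced matrix in one row. So every right vertex has degree at most $(1+\eta)pD+1\le(1+2\eta)pD$.

The sum of $\pi(z)G_z(J)$ over left vertices with balanced $z$ is at least $\mu_h-\beta-\eta$. Summing (1) over all edges therefore gives
$$(1-\eta)(\mu_h-\beta-\eta)\ \le\ (1+2\eta)\,e^{\bar\epsilon-\lambda t}\,\mu_{h-1}.$$

Recall that $1-y\ge e^{-2y}$ for $0\le y\le1/2$. Thus $(1+2\eta)/(1-\eta)\le e^{4\eta}$. If $\mu_h\ge1/2$, then also
$$\mu_h-\beta-\eta\ \ge\ \mu_h(1-2\beta-2\eta)\ \ge\ \mu_he^{-4\beta-4\eta}.$$
We conclude that
$$\mu_h\ge\tfrac12\ \Longrightarrow\ \mu_{h-1}\ge e^\gamma\mu_h,\qquad\text{where }\gamma=\lambda t-\bar\epsilon-4\beta-8\eta .$$

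If $\gamma>0$, we can iterate from $h=K$ to get $1\ge\mu_0\ge e^{K\gamma}/2$. So $K\gamma\le1$, whatever the sign of $\gamma$. Since $8K\eta=1$, this reads
$$K(\bar\epsilon+4\beta)\ \ge\ \frac t4\ln\frac NM-2 .$$
Finally, $t/4\ge\sqrt{Mm}/12$. ∎

## 6. Overlapping rows

The bound in Proposition 8 grows with the number of rows. To use privacy at radius $r$, we treat the rows of $z$ as virtual and store each of them in $r$ real rows. Disjoint storage would allow only $n/r$ virtual rows. By letting the storage overlap we fit in $n^{\Omega(r)}$, which makes $\ln D$ of order $r\ln n$.

**Lemma 10.** *Let $r,K,D\ge1$ be integers and $w=\lfloor n/r\rfloor$. If $D\le\frac12\big(w/(8K)\big)^{r/2}$, then there are sets $S_1,\dots,S_D\subseteq[n]$ of size $r$ such that any $\ell\le2K$ of them cover at least $\ell r/2$ positions.*

This is the usual random construction of an unbalanced expander, and we prove it in the appendix. Expansion for at most $2K$ sets is enough, because our queries only need to distinguish heights between $0$ and $2K$.

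*Proof of Theorem 7(1).* Write $\Lambda=\ln(N/M)$, $B=M\ln N/\epsilon$ and $s=\min\{M,r\ln n\}$, so that $\alpha_r=\Lambda\sqrt{Ms}/(1000\epsilon)$. Replacing $r$ by $\min\{r,M\}$ weakens the privacy requirement and leaves $s$ unchanged. We may therefore assume $r\le M$, and then $r\le s\le\sqrt{Ms}$.

**Parameters.** Let $K=\lceil2\alpha_r/r\rceil$, so that $1\le K\le3B$. Choose an even $D$ with $n^{r/8}\le D\le n^{r/4}/2$. For large $C$, assumption $(*)$ gives
$$\frac{\lfloor n/r\rfloor}{8K}\ge\frac{n}{48B^2}\ge\sqrt n
\qquad\text{and}\qquad
D\ge n^{1/8}\ge\max\{D_0,(3B^2)^6\}.$$
So Lemma 10 applies. Since $KM\ln N\le3B^2$, the size conditions of Proposition 8 also hold.

**The encoding.** Given a matrix $z$ with rows $z_1,\dots,z_D$, let $\operatorname{Enc}(z)$ be the database whose $i$-th row is the tuple $(z_v)_{v:\,i\in S_v}$. A row takes at most $ND\le Nn^M$ bits, so we may regard $\operatorname{Enc}(z)$ as an element of $X^n$.

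Suppose that $z$ and $z'$ differ in $\ell$ rows. Their encodings differ exactly on the union of the corresponding sets $S_v$. Hence
$$\operatorname{dist}\big(\operatorname{Enc}(z),\operatorname{Enc}(z')\big)\ \ge\ \frac r2\min\{\ell,2K\}, \tag{2}$$
and the distance is exactly $r$ when $\ell=1$.

**The queries.** Let $f_j(z)=\frac r2\min\{\max\{h_j(z),0\},2K\}$. Then $|f_j(z)-f_j(z')|$ is at most the right side of (2). It follows that the McShane extension [21]
$$\tilde f_j(d)=\min_z\big(f_j(z)+\operatorname{dist}(d,\operatorname{Enc}(z))\big)$$
satisfies $\tilde f_j(\operatorname{Enc}(z))=f_j(z)$. It changes by at most one between adjacent databases, and so does its floor. Thus the queries
$$q_j=a-rK+\lfloor\tilde f_j\rfloor,\qquad j=1,\dots,N,$$
are $1$-sensitive.

Evaluate them on $\operatorname{Enc}(z)$. If $h_j(z)\ge2K$, then $q_j=a$. If $q_j\ge a-\alpha_r$, then $f_j(z)\ge rK-\alpha_r\ge rK/2$, so $h_j(z)\ge K$. When at least $M$ columns have height at least $2K$, an $\alpha_r$-correct transcript therefore accepts exactly $M$ columns, all of height at least $K$.

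**The contradiction.** Suppose that an algorithm has both properties in the theorem. Run it on $\operatorname{Enc}(z)$ and output the accepted indices. As an algorithm on $z$, this is $(r\epsilon,\beta)$-private at radius one, so Proposition 8 applies. We have $m\ge\min\{M,(r\ln n)/192\}\ge s/196$. Using $4\beta\le\epsilon/2$, we obtain
$$\frac{\Lambda\sqrt{Ms}}{168}-2\ \le\ \Big(\frac{2\alpha_r}{r}+1\Big)\frac{3r\epsilon}{2}\ \le\ \frac{3\Lambda\sqrt{Ms}}{1000}+\frac32\sqrt{Ms}.$$
This forces $\Lambda\le1200$, which is false for large $C$.

**Counting queries.** If $r=1$ and $b-a\ge\alpha_1$, no encoding is needed. Take $D=2\lfloor n/2\rfloor$, pad $z$ with a zero row if $n$ is odd, and use $K=\lceil\alpha_1\rceil$ and $q_j=a-2K+h_j$. Heights in $[2K,3K)$ give values in $[a,b]$, and $q_j\ge a-\alpha_1$ implies $h_j\ge K$. The same calculation applies. ∎

## 7. Matching algorithms

For the upper bounds we start from a private algorithm with a very small $\delta$. A union bound over all nearby databases would depend on $|X|$. We avoid this by comparing each database only with those obtained by erasing rows.

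**Lemma 11.** *Let $P$ be $(\kappa,\delta')$-differentially private with $\kappa\le1$. Let $R\ge1$ be an integer and $\Delta=(3n)^R\delta'$. There are functions $0\le L_d\le P_d\le U_d$ with $\|P_d-L_d\|\le\Delta$ and $\|U_d-P_d\|\le\Delta$ such that*
$$L_c\le e^{2\kappa\operatorname{dist}(c,d)}\,U_d\qquad\text{whenever }\operatorname{dist}(c,d)\le R .$$

*Proof.* Fix a default row. For $T\subseteq[n]$, let $d^T$ be $d$ with the rows in $T$ replaced by the default. Define
$$L_d=\min_{|T|\le R}e^{\kappa|T|}P_{d^T},\qquad U_d=\max_{|T|\le R}e^{-\kappa|T|}P_{d^T}.$$
Taking $T=\emptyset$ shows $L_d\le P_d\le U_d$. If $c$ and $d$ differ exactly on $T$, with $|T|\le R$, then $c^T=d^T$. Hence $L_c\le e^{\kappa|T|}P_{d^T}\le e^{2\kappa|T|}U_d$.

For nonempty $T$, let $T^-$ be $T$ without its largest element. Telescoping along $T,T^-,\dots,\emptyset$ gives
$$U_d-P_d\le\sum_Te^{-\kappa|T|}\big(P_{d^T}-e^\kappa P_{d^{T^-}}\big)_+,$$
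$$P_d-L_d\le\sum_Te^{\kappa(|T|-1)}\big(P_{d^{T^-}}-e^\kappa P_{d^T}\big)_+ .$$
The sums run over the nonempty sets of size at most $R$, of which there are at most $n^R$. By privacy, each term $f$ has $\|f\|\le3^R\delta'$. ∎

The function $U_d$ need not describe an interactive algorithm. The next lemma, proved in the appendix, supplies one.

**Lemma 12.** *If $f\ge0$, $Z>0$ and $\|f\|\le Z$, there is a strategy for answering queries whose transcript probabilities satisfy $Q\ge f/Z$.*

**Proposition 13.** *In the setting of Lemma 11, there is an algorithm $Q$ with $Q_d\ge U_d/(1+\Delta)$ for all $d$. It is $(2\kappa,2\Delta)$-private at radius $R$.*

*Proof.* Apply Lemma 12 to each $U_d$ with $Z=1+\Delta$. Take $G_d=L_d/(1+\Delta)$. By Lemma 11, $G_d\le e^{2\kappa\operatorname{dist}(d,d')}Q_{d'}$ whenever $\operatorname{dist}(d,d')\le R$, including when $d'=d$. Against every adversary, $G_d$ has mass at least $(1-\Delta)/(1+\Delta)\ge1-2\Delta$. ∎

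Since $Q_d\ge P_d/(1+\Delta)$, the probability of a correct transcript falls by a factor of at most $1+\Delta$.

*Proof of Theorem 7(2).* Apply Proposition 13 to the second algorithm of Proposition 3, with $\kappa=\epsilon/2$, $R=r$ and $\delta'=\beta/(2(3n)^r)$. Then $\Delta=\beta/2\le1/16$ and $\ln(1/\delta')=O(r\ln n)$. The error is therefore $O(\sqrt{Mr\ln n}\,\ln N/\epsilon)$.

The pure algorithm of Proposition 3 is private at every radius and has error $O(M\ln N/\epsilon)$. Take the better of the two, and note that $\ln N\le2\ln(N/M)$ under $(*)$. ∎

## 8. Proving the bounds for margin proofs

We now have all the parts of Theorem 2.

*Proof of Theorem 2.*

**The lower bound.** Let $r=1+\lfloor\ln(1/\delta)/(2\epsilon)\rfloor$. By Lemma 6, an algorithm with a margin proof is $(\epsilon,\sqrt\delta)$-private at radius $r$. Since $\sqrt\delta\le\epsilon/8$, Theorem 7(1) shows that its error exceeds $\alpha_r=\Omega(\alpha^*)$.

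**The pure case.** The pure algorithm of Proposition 3 has error $O(M\ln N/\epsilon)$. Let it draw $u$ and ignore it. Then the margin in part 3 satisfies (A) and (B). For parts 2 and 3, it remains to attain the second term of the minimum.

**Nested functions.** Set
$$\kappa=\frac\epsilon6,\qquad H=\Big\lceil\frac2\epsilon\ln\frac2\delta\Big\rceil,\qquad R=2H+1,\qquad\Delta=\frac\delta{10},\qquad\delta'=\frac{\Delta}{(3n)^R}.$$
Let $P$ be the $(\kappa,\delta')$-private algorithm of Proposition 3. Since $\ln(1/\delta')=O(\ln(1/\delta)\ln n/\epsilon)$, it has the required accuracy with probability $9/10$. With $L$ and $U$ from Lemma 11, define
$$W_j(d)=\max_{c:\ \operatorname{dist}(c,d)\le j}e^{-2\kappa\operatorname{dist}(c,d)}L_c,\qquad 0\le j\le R .$$
Lemma 11 gives
$$L_d=W_0(d)\le W_1(d)\le\dots\le W_R(d)\le U_d. \tag{3}$$
For adjacent $d,d'$ and $j<R$, the triangle inequality gives
$$W_j(d)\le e^{2\kappa}\,W_{j+1}(d'). \tag{4}$$

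**Adaptive queries.** Run the algorithm $Q$ of Proposition 13. It is correct with probability at least $0.9/(1+\Delta)>2/3$. After the run, draw $\rho\in\{-2\epsilon,-\epsilon,0,\dots,(R-1)\epsilon\}$, depending on $d$ and $\tau$, so that
$$Q_d(\tau,\ \rho\ge i\epsilon)=\frac{W_{R-1-i}(d)(\tau)}{1+\Delta}\qquad\text{for }-1\le i\le R-1 .$$
This is possible because, by (3), the right side is non-increasing in $i$ and is at most $Q_d(\tau)$.

To check (B), let $i=\lceil x/\epsilon\rceil\ge0$. If $i\ge R$, the left side of (B) is zero. Otherwise (B) follows from (4) with $j=R-1-i$.

To check (A), first suppose $x\le(R-1)\epsilon$. Then
$$\Pr[\rho<x]\ \le\ 1-\frac{1-\Delta}{1+\Delta}\ \le\ \delta .$$
For larger $x$ we have $\delta e^x\ge1$. This proves part 2.

**One Laplace sample.** Now fix the list of queries, and consider only transcripts with that list. By (3), each $W_j(d)$ has total mass in $[1-\Delta,1+\Delta]$. Let $F_j(d)$ be the distribution obtained by normalizing it. The algorithm is:
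$$
\begin{array}{l}
u\leftarrow\mathcal L_{\epsilon/2}(0);\\
\textsf{if } -H\le u\le H+1 \textsf{ then } \tau\leftarrow F_{u+H}(d) \textsf{ else } \tau\leftarrow F_0(d);\\
\textsf{return }\tau
\end{array}
$$
Every $F_j(d)$ dominates $L_d/(1+\Delta)$. The output is therefore correct with probability at least $(0.9-\Delta)/(1+\Delta)>2/3$. Since $\Delta\le\epsilon/640$, inequality (4) gives
$$F_j(d)\ \le\ e^{\epsilon/3}\,\frac{1+\Delta}{1-\Delta}\,F_{j+1}(d')\ \le\ e^{\epsilon/2}F_{j+1}(d')\qquad(j<R).$$

Let $\rho=\ln(2/\delta)-\epsilon|u|/2$. Condition (A) is the Laplace tail bound. For (B), note that $\rho\ge0$ implies $|u|\le H$. For such $u$,
$$\Pr[u]\,F_{u+H}(d)\ \le\ e^\epsilon\,\Pr[u+1]\,F_{u+1+H}(d').$$
Replacing $u$ by $u+1$ lowers $\rho$ by at most $\epsilon/2$. Summing over all $u$ with $\rho\ge x$ proves (B), and with it part 3. ∎

The same tools show that advanced composition is the right benchmark.

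**Corollary 14.** *Assume $(*)$, $\epsilon\le1/2$ and $0<\delta\le n^{-3}$. The optimal error among all $(\epsilon,\delta)$-private algorithms is*
$$\Theta\Big(\frac{\ln N}{\epsilon}\min\big\{M,\sqrt{M\ln(1/\delta)}\big\}\Big).$$
*If also $M\ge\ln(1/\delta)\ln n/\epsilon$, requiring a margin proof multiplies the optimal error by $\Theta\big(\sqrt{(\ln n)/\epsilon}\big)$.*

*Proof.* The upper bound is Proposition 3. For the lower bound, apply Proposition 13 to the given algorithm with $R=\lfloor\ln(1/\delta)/(3\ln n)\rfloor\ge1$. Then $\Delta\le n^{2R}\delta\le1/n$. The resulting algorithm is $(2\epsilon,2/n)$-private at radius $R$, and it is correct with probability at least $(2/3)/(1+1/n)\ge3/5$.

Assumption $(*)$ gives $n\ge8/\epsilon$, so Theorem 7(1) applies with $2\epsilon$ in place of $\epsilon$. The bound follows because $R\ln n\ge\ln(1/\delta)/6$. For the last claim, compare with Theorem 2. ∎

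## 9. Related work

The logic apRHL is due to Barthe, Köpf, Olmedo and Zanella-Béguelin [3]. Shift couplings and pointwise reasoning were developed in [2], and Zhang and Kifer [24] use the related idea of aligning noise. The up-to-bad rule and the example that we study come from [1]. That paper states its advanced composition rule for one-sided liftings, while later accounts state it for symmetric liftings [5, 16]. We do not rely on the rule. Cohen and Lyu [7] give another analysis of Between Thresholds, which also obtains the $\sqrt M$ rate from advanced composition. We know of no earlier lower bound on the error of all algorithms that admit an up-to-bad proof.

The closest lower bound is that of Steinke and Ullman [23]. They prove that selection and threshold testing need $\Omega(\sqrt M\ln(N/M))$ samples, and our use of a prior that makes tall columns rare follows theirs. Feldman, Lyu and Talwar [12] recently obtained the same rate from information inequalities. Compared with these bounds, Corollary 14 gains a factor $\sqrt{\ln(1/\delta)}$ for large $M$, and Theorem 2 gains a further $\sqrt{(\ln n)/\epsilon}$ for margin proofs. Their instances have the advantage of using counting queries and small databases.

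Steinke and Ullman [22] obtain the factor $\sqrt{\ln(1/\delta)}$ for marginals by copying each row several times. Our encoding can be seen as letting those copies overlap. Proposition 8 is also related to packing arguments for pure privacy [15] and to the coupling lower bounds of Acharya, Sun and Zhang [25]. In our argument the second database depends on the algorithm's output.

Privacy at radius one is a one-sided relaxation of the probabilistic differential privacy of Machanavajjhala et al. [20], where one set of bad outputs serves for all adjacent databases. Götz et al. [14] show by example that this notion is stronger than $(\epsilon,\delta)$-privacy. Our lower bound at radius one applies to it as well.

Comparing a database only with its sub-databases is a known technique. Kohli and Laskowski [17] and Linder et al. [18] use it to evaluate black-box functions privately. Ghazi et al. [13] combine a union bound over deletion sets with Propose-Test-Release, and Lemma 11 builds on that idea. The backward induction behind Lemma 12 is of the kind that Lyu [19] uses for interactive composition.

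## 10. Concluding remarks

We have determined how much accuracy margin proofs give up on the Between Thresholds task, for general $1$-sensitive queries on large databases. They can achieve square-root growth in $M$, but only by behaving as if $\ln(1/\delta)$ were larger by a factor $(\ln n)/\epsilon$. Even then, our matching algorithms use advanced composition in the background, to bound the masses of $L_d$ and $U_d$.

The result has limits. It concerns margin proofs, and Theorem 7 extends it, with a weaker bound, to arbitrary bad events of one run. It says nothing about bad events that mention both databases. For $r>1$, the hard queries are not counting queries and the rows are very long. We do not know whether the $\epsilon^{-3/2}$ rate persists for counting queries or for short rows.

Two algorithmic questions also remain. Our algorithms enumerate databases and transcripts, and we do not know whether the optimal error can be reached efficiently. We also do not know whether a single Laplace tail event suffices for the optimal error against adaptive adversaries.

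## Appendix A. Omitted proofs

*Proof of Lemma 9.* The assumption on $D$ gives $K^2M\ln N\le D^{1/3}$. We take $D_0$ large enough for the estimates below. In particular, $m\ge1$.

(1) The height $h\ge0$ of a column has probability proportional to $c_he^{-\lambda h}$, where
$$c_h=\binom{D}{D/2+h}\Big/\binom D{D/2}\le1 .$$
For $h\le3K$,
$$c_h=\prod_{i=1}^h\Big(1-\frac{2i-1}{D/2+i}\Big)\ \ge\ 1-\frac{2h^2}D\ \ge\ \frac12 .$$
A column therefore has height in $[2K,3K)$ with probability at least
$$\tfrac12e^{-2\lambda K}(1-e^{-\lambda K})\ \ge\ \tfrac14\sqrt{M/N}.$$
The number of such columns is binomial with mean $\nu\ge\sqrt{MN}/4\ge16M$. By Chebyshev's inequality, it is below $M$ with probability at most $\nu/(15\nu/16)^2\le16/225<1/6$.

(2) Let $Y$ be a sum of $k$ independent uniform signs. Then $\mathbb EY^2=k$ and $\mathbb EY^4\le3k^2$. The Paley–Zygmund inequality and symmetry give $\Pr[Y\ge\sqrt k/2]\ge3/32>e^{-3}$.

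Split $J$ into $m$ groups, each of size at least $M/(2m)$. With probability at least $e^{-3m}$, every group contributes at least $\frac12\sqrt{M/(2m)}$ to $\sigma_J$, and then $\sigma_J\ge t$. Hence $p\ge e^{-3m}\ge D^{-1/4}$. It follows that $\eta pD\ge D^{3/4}/(8K)\ge1$.

(3) Fix $J$. For a uniform matrix, Hoeffding's inequality shows that the balance condition for $J$ fails with probability at most
$$4e^{-2\eta^2p^2D}\ \le\ 4e^{-\sqrt D/(32K^2)} .$$
A uniform column has height zero with probability at least $1/(D+1)$. So the law of one column under $\pi$ has density at most $D+1$ with respect to the uniform law. The condition for $J$ involves only $M$ columns, and there are at most $N^M$ choices of $J$. Thus $z$ is unbalanced with probability at most
$$4\big(N(D+1)\big)^Me^{-\sqrt D/(32K^2)} .$$
For large $D_0$,
$$\frac{\sqrt D}{32K^2}\ \ge\ \frac{D^{1/6}M\ln N}{32}\ \ge\ M\ln\big(N(D+1)\big)+\ln(32K).$$
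The probability is therefore at most $1/(8K)=\eta$. ∎

*Proof of Lemma 10.* The hypothesis implies $w>8K$. Take $r$ disjoint blocks of $w$ positions. Form each set $S_v$ by choosing one uniform position from each block, with all choices independent.

Fix $\ell$ of the sets, where $1\le\ell\le2K$, and reveal their $\ell r$ choices in turn. Given the past, each choice repeats an earlier position with probability at most $2K/w$. If the sets cover fewer than $\ell r/2$ positions, then more than $\ell r/2$ choices are repeats. This has probability at most
$$2^{\ell r}\Big(\frac{2K}w\Big)^{\ell r/2}=\Big(\frac{8K}w\Big)^{\ell r/2}\le(2D)^{-\ell}.$$
There are at most $D^\ell$ ways to pick the sets. The total failure probability is at most $\sum_{\ell=1}^{2K}2^{-\ell}<1$. ∎

*Proof of Lemma 12.* Define $V$ on partial transcripts by backward induction. For a complete transcript $\tau$, let $V(\tau)=f(\tau)$. For a shorter transcript $\sigma$, let
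$$V(\sigma)=\sup_q\sum_yV(\sigma,q,y),$$
where $q$ ranges over queries and $y$ over answers. By induction, $V(\sigma)$ is the supremum, over adversaries continuing from $\sigma$, of the sum of $f$ over the consistent completions. In particular $V(\emptyset)=\|f\|$, and all values are finite.

After the history $\sigma$ and the query $q$, give each answer $y$ probability $V(\sigma,q,y)/V(\sigma)$. These numbers sum to at most one, and we give the remaining probability to a fixed answer. If $V(\sigma)=0$, answer arbitrarily.

If $f(\tau)>0$, then $V$ is positive on every prefix of $\tau$. The product of the ratios along $\tau$ telescopes, so $Q(\tau)\ge f(\tau)/V(\emptyset)\ge f(\tau)/Z$. ∎
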